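\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=3pt}

\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{\textbf{Equilibrium Learning with Gaussian Transitions:\\ A Correction and a Short Proof}}
\author{Claude}
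\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under Gaussian transition noise, play can leave any bounded region in one step. The main theorem of Mavroforas and Roosta (2026) nevertheless derives value convergence and approximate Nash behavior on a compact set from policy and model accuracy on that set alone. We show that this statement is false, so it cannot be proved as printed. We then give a short, self-contained proof of a corrected theorem. The value bound keeps its original constants and gains one term, an exit probability, whose coefficient is optimal. Values converge when the original hypotheses hold on every compact set, and for continuous rewards the equilibrium conclusion needs only one sufficiently large set. The Gaussian-process KL bound is unchanged, and the original rate holds when errors are measured on a box of radius $\mathcal O(\sqrt{\log\ell})$ at iteration $\ell$. A single telescoping sum replaces both stability lemmas of the original argument and the finite-game approximation theorem that it imports.
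\end{abstract}

\section{Introduction}

Model-based learning in a stochastic game estimates the dynamics, solves a finite approximation of the estimated game, and plays the resulting policies. \citet{MR}, cited below as MR, study this scheme for discounted general-sum games on $\mathbb R^{n_S}$ with Gaussian noise. Their Theorem~4.3 bounds the value error on a compact set $\cC$ by the policy error and the KL model error on $\cC$. It concludes that a limiting policy is an $\varepsilon$-Nash equilibrium on $\cC$, and it gives a rate for Gaussian-process (GP) estimators.

Their argument combines two global stability lemmas with an imported approximation theorem and an imported confidence bound. The passage from global to local stability is asserted without proof in their Remark~4.1. That step fails, and so does the theorem: a value at a state of $\cC$ depends on what happens after play leaves $\cC$. We therefore do not prove the printed statement. We refute it and prove a corrected version of each of its conclusions by a shorter route.

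\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{One estimate for values and equilibria.}
Lemma~\ref{lem:residual} converts a one-step Bellman error on a set into a value error on that set. One application gives the value bound in Theorem~\ref{thm:main}. Two more give the equilibrium conclusion, including the discretization error and history-dependent deviations.

\item \textbf{A self-contained GP rate.}
Lemma~\ref{lem:gp} derives the confidence bound from the Cauchy--Schwarz and Ville inequalities. The same computation bounds the posterior variance from below, so the original rate absorbs the exit term.

\item \textbf{Necessity of the correction.}
Proposition~\ref{prop:counter} gives a run of the MR algorithm in which every error on $\cC$ is zero at every iteration, yet the limiting policy is not an $\varepsilon$-Nash equilibrium on $\cC$ for small $\varepsilon$. It also refutes the printed value bound, convergence claim, and rate.
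\end{enumerate}

\section{Related Work}

\paragraph{Simulation Lemmas.}
Value bounds under model error, and the practice of paying for escape from a well-modeled set, go back to \citet{KS}; see also \citet{SLL}. The telescoping identity we use is standard and underlies the performance-difference lemma of \citet{KLa}. Lemma~\ref{lem:residual} combines these ideas. In the present model, bounded drift makes the escape probability small for all policies at once.

\paragraph{Approximation of Stochastic Games.}
\citet{Whitt} and \citet{SSM} transfer equilibria from an approximate game to the original one. The latter measure global model error against the equilibrium value and the best-response value of the approximate game, and we use the same two test functions. \citet{SAY} treat finite approximations of Borel games under setwise continuity, and MR import their theorem. Gaussian kernels are continuous in total variation, so that generality is not needed here.

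\paragraph{GP Confidence Bounds.}
MR take their confidence sets from \citet{Sukhija}. Likelihood-ratio martingales give another route \citep{NR,FR}, and for scalar outputs the radius in Lemma~\ref{lem:gp} is that of \citet{FR}. Our projection step is the hypercircle inequality of \citet{GW}; see \citet{Lahr} for kernel regression bounds of this form. We include the proof for completeness and claim no new concentration inequality. The Gaussian KL computation is the one in MR.

\section{Problem Formulation}

We recall the game, the estimator, and the finite approximation used by MR.

\subsection{Continuous stochastic games}

There are $n$ agents with non-empty compact action sets $A_i$ in Euclidean spaces. Let $S=\mathbb R^{n_S}$, $A=\prod_iA_i$, $Z=S\times A$, and $\gamma\in[0,1)$.

\begin{assumption}[Rewards and Dynamics]
\label{ass:game}
The rewards $\cR_i:Z\to\mathbb R$ are Borel with $|\cR_i|\le M_i$. The transition kernel is $\cT(\cdot\mid z)=\cN(f^*(z),\sigma^2I_{n_S})$, where $\sigma>0$, $f^*$ is continuous, and $|f_j^*|\le F$ for every coordinate $j$.
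\end{assumption}

These conditions are among the hypotheses of MR, who impose bounded drift in the paragraph preceding their theorem. Under a joint policy $\pi$, the agents randomize independently given the history $h_t=(s_0,a_0,\ldots,s_t)$. The policy is \emph{stationary} if it depends only on $s_t$. We write $V_i^\pi(s;\cT')$ for the expectation of $\sum_{t\ge0}\gamma^t\cR_i(s_t,a_t)$ from $s_0=s$ under a kernel $\cT'$, and omit the kernel when it is $\cT$. All values are bounded by
\[
H_i\coloneqq M_i/(1-\gamma).
\]

\begin{definition}[$\varepsilon$-Nash Equilibrium on a Set]
A joint policy $\rho$ is an $\varepsilon$-Nash equilibrium on $\cC$ if $V_i^{(\pi_i,\rho_{-i})}(s)\le V_i^\rho(s)+\varepsilon$ for all agents $i$, all $s\in\cC$, and all policies $\pi_i$.
\end{definition}

\begin{definition}[Exit Probability]
For a Borel set $\cK\subseteq S$, let $p(\cK)\coloneqq\sup_{z\in Z}\cT(S\setminus\cK\mid z)$.
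\end{definition}

The Gaussian tail bound, applied in each coordinate, gives for $r\geq0$
\begin{equation}
\label{eq:tail}
p(\cK)\le2n_Se^{-r^2/(2\sigma^2)}
\qquad\text{whenever }\cK\supseteq[-F-r,F+r]^{n_S}.
\end{equation}

\subsection{Gaussian-process model}

\begin{assumption}[RKHS Regularity]
\label{ass:rkhs}
Each $f_j^*$ has norm at most $B$ in the RKHS $\mathcal H_k$ of a kernel $k$ on $Z$ with $k(z,z)\le\kappa$.
\end{assumption}

After $\ell$ transitions of one trajectory, put $z_t=(s_t,a_t)$ and
\[
\Lambda_\ell=[k(z_t,z_{t'})]_{t,t'<\ell}+\sigma^2I_\ell,
\qquad
k_\ell(z)=(k(z,z_t))_{t<\ell},
\qquad
y^{(j)}=(s_{t+1,j})_{t<\ell}.
\]
The posterior means and the common posterior variance of the coordinates are
\[
\mu_{\ell,j}(z)=k_\ell(z)^\top\Lambda_\ell^{-1}y^{(j)},
\qquad
\sigma_\ell^2(z)=k(z,z)-k_\ell(z)^\top\Lambda_\ell^{-1}k_\ell(z),
\]
and the GP transition model is
\begin{equation}
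\label{eq:gpmodel}
\cT_\ell(\cdot\mid z)=\cN\bigl(\mu_\ell(z),(\sigma^2+\sigma_\ell^2(z))I_{n_S}\bigr).
\end{equation}
The maximum information gain $\Gamma_\ell$ is the supremum of $\frac12\log\det(\sigma^{-2}\Lambda_\ell)$ over all choices of $\ell$ inputs.

\subsection{Finite-game approximation}

Fix a mesh $\delta>0$ and boxes $\cC_\ell=[-r_\ell,r_\ell]^{n_S}$ with $r_\ell\uparrow\infty$. Choose finite $\delta$-nets of $\cC_\ell$ and of each $A_i$. The map $D$, whose dependence on $\ell$ we suppress, rounds states in $\cC_\ell$ and individual actions measurably to nearest net points. It sends all other states to one pseudo-state.

Given a model $\cT_\ell$, the finite game $\widehat G_\ell(\delta)$ is played on these nets and the pseudo-state. At a net state $x$ and net action $b$, agent $i$ receives $\cR_i(x,b)$, and the next state is $Ds'$ with $s'\sim\cT_\ell(\cdot\mid x,b)$. At the pseudo-state, rewards and transitions are averaged over $x$ with respect to a probability measure $\nu_\ell$ on $S\setminus\cC_\ell$.

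\section{Algorithm and Theoretical Analysis}

At iteration $\ell$, the learner forms a Markov kernel $\cT_\ell$ and computes a stationary policy $\pi^\ell$ that is an $\varepsilon_0$-Nash equilibrium at every state of $\widehat G_\ell(\delta)$, where $\varepsilon_0\ge0$. The agents then play $\rho^\ell(\cdot\mid s)\coloneqq\pi^\ell(\cdot\mid Ds)$. With the model~\eqref{eq:gpmodel}, this is the GP-MARL algorithm of MR.

The analysis rests on one deterministic lemma and one statistical lemma. For an agent $i$ and a Borel function $W:S\to[-H_i,H_i]$, define
\[
Q_W(z)\coloneqq\cR_i(z)+\gamma\int_SW(s')\,\cT(ds'\mid z),
\]
and define $Q_W^\ell$ in the same way with $\cT_\ell$ in place of $\cT$. Both are bounded by $M_i+\gamma H_i=H_i$.

\begin{lemma}[Local Residual Bound]
\label{lem:residual}
Suppose Assumption~\ref{ass:game} holds. Let $\cK\subseteq S$ be Borel, let $u\ge0$, and let $\pi$ be any joint policy. For either choice of sign, if
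\[
\pm\Bigl(\int_AQ_W(s_t,a)\,\pi(da\mid h_t)-W(s_t)\Bigr)\le u
\qquad\text{for every history with }s_t\in\cK,
\]
then
\[
\pm(V_i^\pi-W)\le\frac{u+2\gamma H_i\,p(\cK)}{1-\gamma}
\qquad\text{on }\cK.
\]
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:residual}.

\begin{lemma}[Posterior Error and Variance]
\label{lem:gp}
Suppose Assumptions~\ref{ass:game}--\ref{ass:rkhs} hold. For $\alpha\in(0,1)$, let $\beta_\ell^2(\alpha)\coloneqq B^2+2\Gamma_\ell+2n_S^{-1}\log(1/\alpha)$. With probability at least $1-\alpha$,
\begin{equation}
\label{eq:confidence}
\|f^*(z)-\mu_\ell(z)\|_2^2\le n_S\,\beta_\ell^2(\alpha)\,\sigma_\ell^2(z)
\qquad\text{for all }\ell\ge0,\ z\in Z.
\end{equation}
Moreover, $\sigma_\ell^2(z)/\sigma^2\ge k(z,z)/(\sigma^2+\ell\kappa)$ on every trajectory.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:gp}.

\medskip
Let $\rho^*$ be a stationary joint policy. For a non-empty Borel set $\cK$, define the value, policy, and model errors and the largest posterior variance by
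\[
\begin{aligned}
e_{i,\ell}(\cK)&\coloneqq\sup_{s\in\cK}\bigl|V_i^{\rho^\ell}(s;\cT_\ell)-V_i^{\rho^*}(s;\cT)\bigr|,
&
\Delta_\ell(\cK)&\coloneqq\sup_{s\in\cK}\TV\bigl(\rho^\ell(\cdot\mid s),\rho^*(\cdot\mid s)\bigr),\\
\eta_\ell(\cK)&\coloneqq\sup_{z\in\cK\times A}\sqrt{\KL\bigl(\cT(\cdot\mid z)\,\|\,\cT_\ell(\cdot\mid z)\bigr)},
&
q_\ell(\cK)&\coloneqq\sup_{z\in\cK\times A}\sigma_\ell^2(z).
\end{aligned}
\]
The quantities $\Delta_\ell^\rho$, $\eta_\ell$, and $q_\ell$ of MR correspond to $\cK=\cC$.

\begin{theorem}[Corrected KL-to-Value Bound and Convergence]
\label{thm:main}
Suppose Assumption~\ref{ass:game} holds. Fix a compact set $\cC\subset S$ and $\varepsilon>\varepsilon_0$.
\begin{enumerate}[label={\upshape\bfseries(\alph*)}]
\item For every agent $i$, iteration $\ell$, and Borel set $\cK$,
\begin{equation}
\label{eq:main}
e_{i,\ell}(\cK)\le
\frac{2M_i}{(1-\gamma)^2}\Delta_\ell(\cK)
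+\frac{\sqrt2\,\gamma M_i}{(1-\gamma)^2}\eta_\ell(\cK)
+\frac{2\gamma M_i}{(1-\gamma)^2}\,p(\cK).
\end{equation}
This part holds for arbitrary stationary policies $\rho^\ell$.

\item If $\Delta_\ell(\cK)\to0$ and $\eta_\ell(\cK)\to0$ for every compact $\cK$, then $e_{i,\ell}(\cC)\to0$.

\item Suppose the rewards are continuous. There are a compact set $\cK^+\supseteq\cC$ and a mesh $\delta_G>0$, depending only on the true game, $\cC$, and $\varepsilon-\varepsilon_0$, with the following property. If $\delta\le\delta_G$, $\Delta_\ell(\cK^+)\to0$, and $\eta_\ell(\cK^+)\to0$, then $\rho^*$ is an $\varepsilon$-Nash equilibrium on $\cC$.

\item Suppose Assumption~\ref{ass:rkhs} holds and $\cT_\ell$ is the model~\eqref{eq:gpmodel}. For $\alpha\in(0,1)$, with probability at least $1-\alpha$, for all $\ell\ge0$ and all $\cK$,
\begin{equation}
\label{eq:kl}
\eta_\ell(\cK)^2\le n_S\Bigl(\frac{q_\ell(\cK)^2}{4\sigma^4}+\frac{\beta_\ell^2(\alpha)\,q_\ell(\cK)}{2\sigma^2}\Bigr).
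\end{equation}
On this event, the conditions $q_\ell\to0$ and $\Gamma_\ell q_\ell\to0$ may replace $\eta_\ell\to0$, on the same sets, in \textup{(b)} and \textup{(c)}. If $k\not\equiv0$, then on the same event, as $\ell\to\infty$,
\begin{equation}
\label{eq:rate}
e_{i,\ell}(\cC)=\mathcal O\!\left(\Delta_\ell(\cK_\ell)+\sqrt{n_S}\left[\frac{q_\ell(\cK_\ell)}{\sigma^2}+\frac{\sqrt{\Gamma_\ell\,q_\ell(\cK_\ell)}}{\sigma}\right]\right),
\end{equation}
where $\cK_\ell\coloneqq\cC\cup\{s:\|s\|_\infty\le F+\sigma\sqrt{2\log(2n_S\ell)}\}$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\paragraph{Proof structure.}
We take a function $W$ that solves a Bellman equation in a learned game and apply Lemma~\ref{lem:residual} to it in the true game. For (a), $W$ is the learned value of $\rho^\ell$. For (c), the equilibrium value of the finite game bounds the payoff of $\rho^*$ from below, and its best-response value bounds every deviation from above. Parts (b) and (d) follow by inserting~\eqref{eq:tail} and Lemma~\ref{lem:gp}.

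\paragraph{Roles of the assumptions.}
Parts (a)--(c) do not require the learned kernels to be Gaussian or continuous. Part (c) makes two conditions explicit. The first is continuity of the rewards, which MR do not list but which is assumed in the approximation theory they invoke \citep[Assumption~3.1]{SAY}. The second is $\varepsilon_0<\varepsilon$. This covers the exact equilibria of their Proposition~3.5, whereas their algorithm permits $\varepsilon_0=\varepsilon$. Remark~\ref{rem:side} shows that neither condition can be dropped. Finite games built from the true kernel are the case $\cT_\ell=\cT$ of (c).

\begin{remark}[Comparison with the Printed Theorem]
MR assert~\eqref{eq:main} for $\cK=\cC$ without its last term, and assert (b), (c), and~\eqref{eq:rate} with all errors measured on $\cC$. Since $p(S)=0$, part (a) gives their inequality exactly when the errors are measured on $S$. Their KL bound is~\eqref{eq:kl} with $\cK=\cC$ and a coordinate-wise calibrated sequence $\beta_\ell$. Any such sequence satisfies~\eqref{eq:confidence} after summing over coordinates, so our proof of~\eqref{eq:kl} applies to it as well.
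\end{remark}

\section{Controlled Counterexample}

We now show that the errors cannot be measured on $\cC$ alone. One agent and a scalar state suffice.

\paragraph{Benchmark.}
Let $\cC\subset\mathbb R$ be any non-empty compact set, let $\gamma\in(0,1)$, and let $\sigma=1$. With $w\sim\cN(0,1)$, define
\[
\psi(s)=\min\{1,\operatorname{dist}(s,\cC)\},
\qquad
\phi(m)=\mathbb E\tanh(m+w).
\]
The function $\phi$ is odd and strictly increasing, so $c\coloneqq\gamma\phi(1)/2$ and $g\coloneqq c\gamma\,\mathbb P(\psi(w)=1)$ are positive. For actions in $\{0,1\}$, set
\[
f^*(s,a)=a\psi(s),
\qquad
\cR(s,a)=\tanh s-ca,
\qquad
k(z,z')=f^*(z)f^*(z').
\]
Action $1$ always costs $c$, and it improves the next state only outside $\cC$. The reward and drift are bounded and continuous, and $\|f^*\|_{\mathcal H_k}=\kappa=1$. Hence Assumptions~1--5 of MR hold.

\paragraph{Finite-game implementation.}
We use the nested nets $\delta\mathbb Z\cap\cC_\ell$, the whole action set, symmetric measures $\nu_\ell$, and exact equilibria. The mesh $\delta>0$ is arbitrary.

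\begin{proposition}[Failure of Localization]
\label{prop:counter}
In this benchmark, the following hold for every $\ell$.
\begin{enumerate}[label={\upshape\bfseries(\roman*)}]
\item Let $A=\{1\}$ and $\cT_\ell(\cdot\mid z)=\cN(0,1)$. Then $\rho^\ell=\rho^*$ and $\eta_\ell(\cC)=0$, but $e_{1,\ell}(\cC)\ge2g$.

\item Let $A=\{0,1\}$ and run GP-MARL. On every trajectory, $q_\ell(\cC)=\eta_\ell(\cC)=0$, and $\rho^\ell$ is the policy $\rho^0$ that always plays $0$. Yet a stationary policy $\pi$ agreeing with $\rho^0$ on $\cC$ satisfies
\[
V^\pi(s;\cT)-g\ \ge\ V^{\rho^0}(s;\cT)=V^{\rho^\ell}(s;\cT_\ell),
\qquad s\in\cC.
\]
\end{enumerate}
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:counter}.

\paragraph{Results.}
Part (i) contradicts the value inequality and the general convergence claim in Theorem~4.3 of MR. Part (ii) with $\rho^*=\rho^0$ contradicts both of its equilibrium claims for every $\varepsilon<g$, however fine the mesh. MR constrain $\rho^*$ only on $\cC$, so $\rho^*=\pi$ is also allowed. That choice contradicts their GP rate and GP value convergence.

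\begin{remark}[The Conditions in Part (c)]
\label{rem:side}
Let $f^*=0$, $\cT_\ell=\cT$, and $A=\{0,1\}$. First let $\cR(s,a)$ equal $-a$ for rational $s$ and $a$ otherwise, with the nets and $\nu_\ell$ carried by the rationals. Every finite game selects action $0$, while playing $1$ at irrational states gains at least $\gamma/(1-\gamma)$. Thus bounded rewards are not enough. Next let $\gamma=0$ and $\cR(s,a)=a(\varepsilon+\tanh s)$. Action $0$ is $\varepsilon$-optimal at the net point $0$ but at no positive state of its cell. Thus $\varepsilon_0=\varepsilon$ is not enough.
\end{remark}

\section{Discussion}

The simplification comes from comparing one-step equations and summing over time only once. MR use separate fixed-point arguments for policy error and model error, import a third result for discretization, and chain the resulting value bounds. Here the three errors are summands of the single number $u$ in Lemma~\ref{lem:residual}. We never need an equilibrium of the continuous learned game. In particular, the mesh depends only on the true game, and no approximation theorem has to hold uniformly along the learned models.

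The coefficient of $p(\cK)$ in (a) cannot be reduced. Let $\gamma>0$, $S=\mathbb R$, $f^*=0$, $A=\{-1,1\}$, $\cR(s,a)=M_1a$, and $\cK=[-r,r]$. Let $\rho^*$ always play $1$, and let $\rho^\ell$ play $1$ exactly on $\cK$. Give $\cT_\ell$ variance $\sigma^2$ and drift $\min\{\ell,\ell^2\operatorname{dist}(s,\cK)\}$, so that $\Delta_\ell(\cK)=\eta_\ell(\cK)=0$. The first exit time $\tau$ from $\cK$ is geometric with parameter $p=p(\cK)$. Under $\cT_\ell$, the probability of returning within any fixed number of steps tends to zero as $\ell\to\infty$. Therefore
\[
e_{1,\ell}(\cK)\longrightarrow2H_1\,\mathbb E\gamma^\tau=\frac{2\gamma M_1\,p}{(1-\gamma)(1-\gamma+\gamma p)}.
\]
The ratio of this limit to the right side of~\eqref{eq:main} tends to $1$ as $r\to\infty$.

\section{Limitations and Future Work}

Like the statement it corrects, Theorem~\ref{thm:main} assumes that the selected policies stabilize and that model uncertainty contracts. Proposition~\ref{prop:counter} shows that GP-MARL need not achieve the latter, because it can avoid an informative action forever. The example uses a rank-one kernel, which the hypotheses of MR allow. We do not determine whether particular kernels, such as the RBF kernel, allow accuracy on $\cC$ to be extrapolated fast enough to control the model error outside it.

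\section{Conclusion}

Accuracy on a prescribed compact set does not by itself control values or incentives there. Adding the exit probability repairs the bound, and bounded drift makes this term decay at a Gaussian rate in the radius of the set. With this correction, the value and equilibrium conclusions both follow from one telescoping identity.

\appendix
\section{Proofs}

Besides elementary Gaussian formulas and the Bellman equations for stationary policies and finite Markov decision processes, we use two classical inequalities. Pinsker's inequality, $\TV\le\sqrt{\KL/2}$, gives for probability measures $P,P'$ and $|h|\le H$
\begin{equation}
\label{eq:pinsker}
\Bigl|\int h\,dP-\int h\,dP'\Bigr|\le2H\,\TV(P,P')\le H\sqrt{2\KL(P\,\|\,P')}.
\end{equation}
Ville's inequality states that a non-negative martingale with $L_0=1$ satisfies $\mathbb P(\sup_\ell L_\ell>1/\alpha)\le\alpha$.

\subsection{Proof of Lemma~\ref{lem:residual}}
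\label{app:residual}
\begin{proof}
Run $\pi$ in the true game from $s_0\in\cK$. Since $\mathbb E\,Q_W(s_t,a_t)=\mathbb E[\cR_i(s_t,a_t)+\gamma W(s_{t+1})]$ and $W$ is bounded, telescoping gives
\[
\pm\bigl(V_i^\pi(s_0)-W(s_0)\bigr)=\sum_{t\ge0}\gamma^t\,\mathbb E\bigl[\pm\bigl(Q_W(s_t,a_t)-W(s_t)\bigr)\bigr].
\]
Given $h_t$, the bracket has mean at most $u$ if $s_t\in\cK$, and at most $2H_i$ otherwise. The second case has probability zero for $t=0$ and at most $p(\cK)$ for $t\ge1$. Summing the two geometric series proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gp}}
\label{app:gp}
\begin{proof}
Let $w^{(j)}=(s_{t+1,j}-f_j^*(z_t))_{t<\ell}$ be the noise in coordinate $j$, and let $(\mathbf e_t)_{t<\ell}$ be the standard basis of $\mathbb R^\ell$. In $\mathcal H_k\oplus\mathbb R^\ell$, put
\[
b_t=(k(\cdot,z_t),\sigma\mathbf e_t),
\qquad
x_j=(f_j^*,w^{(j)}/\sigma),
\qquad
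v=(k(\cdot,z),0).
\]
The $b_t$ have Gram matrix $\Lambda_\ell$, and $\langle x_j,b_t\rangle=y_t^{(j)}$, $\langle v,b_t\rangle=k(z,z_t)$. Hence the orthogonal projection $\Pi$ onto $\{b_t:t<\ell\}^\perp$ satisfies
\[
\begin{gathered}
\langle\Pi x_j,\Pi v\rangle=f_j^*(z)-\mu_{\ell,j}(z),
\qquad
\|\Pi v\|^2=\sigma_\ell^2(z),\\
\|\Pi x_j\|^2=\|f_j^*\|_{\mathcal H_k}^2+\sigma^{-2}\|w^{(j)}\|_2^2-(y^{(j)})^\top\Lambda_\ell^{-1}y^{(j)}.
\end{gathered}
\]
By Cauchy--Schwarz, \eqref{eq:confidence} follows once $\sum_j\|\Pi x_j\|^2\le n_S\beta_\ell^2(\alpha)$ for all $\ell$.

Consider the likelihood ratio of the models~\eqref{eq:gpmodel} to the true kernel along the trajectory:
\[
L_\ell\coloneqq\prod_{t<\ell}\frac{d\cT_t(\cdot\mid z_t)}{d\cT(\cdot\mid z_t)}(s_{t+1})
=\prod_{j=1}^{n_S}\frac{\cN(y^{(j)}\mid0,\Lambda_\ell)}{\cN(w^{(j)}\mid0,\sigma^2I_\ell)}.
\]
The equality is the factorization of a Gaussian density into successive conditional densities. It holds for all values of the inputs and outputs, so adaptive inputs do not affect it. Given $(h_t,a_t)$, the $t$-th factor has mean one, so $L_\ell$ is a non-negative martingale with $L_0=1$. Taking logarithms,
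\[
\sum_j\|\Pi x_j\|^2=\sum_j\|f_j^*\|_{\mathcal H_k}^2+n_S\log\det(\sigma^{-2}\Lambda_\ell)+2\log L_\ell.
\]
By Ville's inequality, with probability at least $1-\alpha$ this is at most $n_S\beta_\ell^2(\alpha)$ for all $\ell$.

Finally, $x=(k(\cdot,z),-k_\ell(z)/\sigma)$ is orthogonal to every $b_t$. Since $k(z,z_t)^2\le\kappa k(z,z)$,
\[
k(z,z)^2=\langle x,\Pi v\rangle^2\le\|x\|^2\sigma_\ell^2(z)\le k(z,z)\bigl(1+\ell\kappa/\sigma^2\bigr)\sigma_\ell^2(z),
\]
which gives the variance bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
By~\eqref{eq:pinsker}, for every Borel $W$ with $|W|\le H_i$ and every $\cK$,
\begin{equation}
\label{eq:model}
|Q_W-Q_W^\ell|\le\sqrt2\,\gamma H_i\,\eta_\ell(\cK)
\qquad\text{on }\cK\times A.
\end{equation}

\medskip\noindent\textbf{(a)}
The function $W=V_i^{\rho^\ell}(\cdot;\cT_\ell)$ satisfies $W(s)=\int Q_W^\ell(s,a)\,\rho^\ell(da\mid s)$. For $s\in\cK$, replacing $Q_W^\ell$ by $Q_W$ and $\rho^\ell$ by $\rho^*$ changes this integral by at most
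\[
u=\sqrt2\,\gamma H_i\,\eta_\ell(\cK)+2H_i\,\Delta_\ell(\cK),
\]
by~\eqref{eq:model} and~\eqref{eq:pinsker}. Lemma~\ref{lem:residual}, with $\pi=\rho^*$ and both signs, gives~\eqref{eq:main}.

\medskip\noindent\textbf{(b)}
For every compact $\cK\supseteq\cC$, part (a) gives $\limsup_\ell e_{i,\ell}(\cC)\le2\gamma H_i\,p(\cK)/(1-\gamma)$. By~\eqref{eq:tail}, the right side can be made arbitrarily small.

\medskip\noindent\textbf{(c)}
Put $\xi=(1-\gamma)(\varepsilon-\varepsilon_0)/4$. By~\eqref{eq:tail}, there is a compact $\cK\supseteq\cC$ with $2\gamma H_i\,p(\cK)\le\xi$ for all $i$. Let $\cK^+$ be its closed unit neighborhood. The KL divergence between $\cT(\cdot\mid z)$ and $\cT(\cdot\mid z')$ is $\|f^*(z)-f^*(z')\|_2^2/(2\sigma^2)$, so~\eqref{eq:pinsker} gives, whenever $|W|\le H_i$,
\[
|Q_W(z)-Q_W(z')|\le|\cR_i(z)-\cR_i(z')|+\frac{\gamma H_i}{\sigma}\|f^*(z)-f^*(z')\|_2.
\]
By uniform continuity on $\cK^+\times A$, there is $\delta_G\in(0,1]$ such that, for all $i$, the right side is at most $\xi$ on this set whenever the states and the individual actions in $z,z'$ are within $\delta_G$. Let $\delta\le\delta_G$, and take $\ell$ large enough that $\cK\subseteq\cC_\ell$.

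Fix $i$. In $\widehat G_\ell(\delta)$ started at $Ds$, let $W(s)$ be agent $i$'s value under $\pi^\ell$, and let $U(s)$ be its best-response value against $\pi_{-i}^\ell$. Both functions are bounded by $H_i$, and $U\le W+\varepsilon_0$. Since $D$ fixes net actions, the finite Bellman equations give, for $s\in\cK$ and every $a_i\in A_i$,
\[
W(s)=\int Q_W^\ell(Ds,Da)\,\rho^\ell(da\mid s),
\qquad
U(s)\ge\int Q_U^\ell(Ds,Da)\,\rho_{-i}^\ell(da_{-i}\mid s).
\]
In both integrals, replace $Q^\ell$ by $Q$, then $(Ds,Da)$ by $(s,a)$, and then $\rho^\ell$ by $\rho^*$. Because $Ds\in\cK^+$ and taking marginals does not increase total variation, each integral changes by at most
\[
u_\ell=\sqrt2\,\gamma H_i\,\eta_\ell(\cK^+)+\xi+2H_i\,\Delta_\ell(\cK^+).
\]
The resulting inequality for $U$ holds for every $a_i$, so it can be averaged over any deviation $\pi_i(da_i\mid h_t)$. Applying Lemma~\ref{lem:residual} to $W$ and to $U$ gives, on $\cK$,
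\[
V_i^{\rho^*}\ge W-\frac{u_\ell+\xi}{1-\gamma},
\qquad
V_i^{(\pi_i,\rho_{-i}^*)}\le U+\frac{u_\ell+\xi}{1-\gamma}.
\]
The gain from deviating is therefore at most $\varepsilon_0+2(u_\ell+\xi)/(1-\gamma)$. The gain does not depend on $\ell$, and this bound tends to $\varepsilon_0+4\xi/(1-\gamma)=\varepsilon$.

\medskip\noindent\textbf{(d)}
Work on the event~\eqref{eq:confidence} and write $r=\sigma_\ell^2(z)/\sigma^2$. Then
\[
\KL\bigl(\cT(\cdot\mid z)\,\|\,\cT_\ell(\cdot\mid z)\bigr)
=\frac{n_S}{2}\Bigl[\log(1+r)-\frac r{1+r}\Bigr]+\frac{\|f^*(z)-\mu_\ell(z)\|_2^2}{2\sigma^2(1+r)}.
\]
The bracket vanishes at $r=0$ and has derivative $r/(1+r)^2\le r$, so it is at most $r^2/2$. The last term is at most $n_S\beta_\ell^2(\alpha)r/2$. This proves~\eqref{eq:kl}. By the formula for $\beta_\ell$, the right side of~\eqref{eq:kl} tends to zero when $q_\ell(\cK)\to0$ and $\Gamma_\ell q_\ell(\cK)\to0$.

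If $k\not\equiv0$, fix $z^\circ$ with $k(z^\circ,z^\circ)>0$. Taking all inputs equal to $z^\circ$ shows that $\Gamma_\ell\to\infty$, so $\beta_\ell(\alpha)=\mathcal O(\sqrt{\Gamma_\ell})$. For large $\ell$ we have $z^\circ\in\cK_\ell\times A$, so~\eqref{eq:tail} and the variance bound of Lemma~\ref{lem:gp} give
\[
p(\cK_\ell)\le1/\ell=\mathcal O\bigl(q_\ell(\cK_\ell)/\sigma^2\bigr).
\]
Substituting this and~\eqref{eq:kl} into~\eqref{eq:main} with $\cK=\cK_\ell$ proves~\eqref{eq:rate}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}
\begin{proof}
In the true game, $\mathbb E[\tanh s_{t+1}\mid h_t,a_t]=\phi(a_t\psi(s_t))$. Hence every policy satisfies
\begin{equation}
\label{eq:example}
V^\pi(s;\cT)=\tanh s+\sum_{t\ge0}\gamma^t\,\mathbb E\bigl[\gamma\phi(a_t\psi(s_t))-ca_t\bigr].
\end{equation}
Under a model with zero drift, the same formula holds without the $\phi$ terms. If $s_0\in\cC$, then $s_1\sim\cN(0,1)$.

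\medskip\noindent\textbf{(i)}
There is only one policy, and the two kernels agree on $\cC\times A$. The values differ by $\sum_{t\geq0}\gamma^{t+1}\mathbb E\,\phi(\psi(s_t))$. Every term is non-negative, and for $s_0\in\cC$ the term $t=1$ is at least $\gamma^2\phi(1)\,\mathbb P(\psi(w)=1)=2g$.

\medskip\noindent\textbf{(ii)}
Suppose only action $0$ has been played before time $\ell$. Then $k_\ell(z)=0$ for all $z$, so the posterior equals the prior and
\[
\cT_\ell(\cdot\mid s,a)=\cN\bigl(0,1+a\psi(s)^2\bigr).
\]
This law, the net, and $\nu_\ell$ are symmetric about zero. In $\widehat G_\ell(\delta)$, the $\tanh$ part of every reward after the first therefore has mean zero under every policy. Action $1$ only incurs its cost, so the unique stationary equilibrium plays $0$ everywhere. By induction, this holds for all $\ell$. Since $\psi$ vanishes on $\cC$, we get $q_\ell(\cC)=\eta_\ell(\cC)=0$. Moreover, $V^{\rho^\ell}(s;\cT_\ell)=V^{\rho^0}(s;\cT)=\tanh s$.

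Let $\pi$ play $1$ exactly where $\psi=1$. The bracket in~\eqref{eq:example} then equals $ca_t\ge0$. Keeping only the term $t=1$ gives $V^\pi(s;\cT)\ge\tanh s+g$ for $s\in\cC$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Flynn and Reeb(2025)]{FR}
H.~Flynn and D.~Reeb.
Tighter confidence bounds for sequential kernel regression.
In \emph{AISTATS}, 2025. arXiv:2403.12732.

\bibitem[Golomb and Weinberger(1959)]{GW}
M.~Golomb and H.~F. Weinberger.
Optimal approximation and error bounds.
In \emph{On Numerical Approximation}, pages 117--190. University of Wisconsin Press, 1959.

\bibitem[Kakade and Langford(2002)]{KLa}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem[Kearns and Singh(2002)]{KS}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Lahr et~al.(2025)]{Lahr}
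A.~Lahr, J.~K\"ohler, A.~Scampicchio, and M.~N. Zeilinger.
Optimal kernel regression bounds under energy-bounded noise.
arXiv:2505.22235, 2025.

\bibitem[Mavroforas and Roosta(2026)]{MR}
J.~A. Mavroforas and F.~Roosta.
Equilibrium learning in unbounded stochastic games with Gaussian transitions.
arXiv:2610.16149, 2026.

\bibitem[Neiswanger and Ramdas(2021)]{NR}
W.~Neiswanger and A.~Ramdas.
Uncertainty quantification using martingales for misspecified Gaussian processes.
In \emph{ALT}, 2021. arXiv:2006.07368.

\bibitem[Saldi et~al.(2024)]{SAY}
N.~Saldi, G.~Arslan, and S.~Y\"uksel.
General-sum Markov games with Borel spaces: Existence of approximate Nash equilibria via finite model approximations under setwise or weak continuity.
arXiv:2411.10805, 2024 (revised version).

\bibitem[Strehl et~al.(2009)]{SLL}
A.~L. Strehl, L.~Li, and M.~L. Littman.
Reinforcement learning in finite MDPs: PAC analysis.
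\emph{Journal of Machine Learning Research}, 10:2413--2444, 2009.

\bibitem[Subramanian et~al.(2021)]{SSM}
J.~Subramanian, A.~Sinha, and A.~Mahajan.
Robustness and sample complexity of model-based MARL for general-sum Markov games.
arXiv:2110.02355, 2021.

\bibitem[Sukhija et~al.(2024)]{Sukhija}
B.~Sukhija, L.~Treven, F.~D\"orfler, S.~Coros, and A.~Krause.
NeoRL: Efficient exploration for nonepisodic RL.
In \emph{NeurIPS}, 2024.

\bibitem[Whitt(1980)]{Whitt}
W.~Whitt.
Representation and approximation of noncooperative sequential games.
\emph{SIAM Journal on Control and Optimization}, 18(1):33--48, 1980.

\end{thebibliography}

\end{document}
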